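# Short Proofs for 0-Extension and the Earthmover Relaxation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karloff, Khot, Mehta, and Rabani showed that 0-EXTENSION on $N$-node graphs has no polynomial-time $O((\log N)^{1/4-\delta})$-approximation algorithm unless NP has quasi-polynomial-time algorithms. We give a short proof of this theorem whose only outside ingredient is the basic PCP theorem. The proof also improves the exponent. We show

1. that for every $\delta>0$, there is no polynomial-time $O((\log N)^{1/3-\delta})$-approximation algorithm for 0-EXTENSION unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$.

We also give short proofs of the other three results of their paper, namely

2. that for infinitely many $k$, the earthmover relaxation of METRIC LABELING with $k$ labels has integrality ratio $\Omega(\log k)$;

3. that for infinitely many $k$, the earthmover relaxation of 0-EXTENSION with $k$ terminals has integrality ratio $\Omega(\sqrt{\log k})$; and

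4. that 0-EXTENSION has a randomized $O(\sqrt{\mathrm{diam}(d)})$-approximation algorithm, where $\mathrm{diam}(d)$ is the aspect ratio of the terminal metric $d$.

## 1. INTRODUCTION

An instance of 0-EXTENSION, a problem due to Karzanov [12], consists of a graph $G$ with nonnegative edge weights $w$, a set $T\subseteq V(G)$ of $k$ *terminals*, and a metric $d$ on $T$. A solution is a map $f:V(G)\to T$ that fixes every terminal. Its cost, to be minimized, is
$$\sum_{\{u,v\}\in E(G)}w(u,v)\,d(f(u),f(v)).$$
Calinescu et al. [4] approximated the optimum within $O(\log k)$, and Fakcharoenphol et al. [9] within $O(\log k/\log\log k)$.

In METRIC LABELING, due to Kleinberg and Tardos [13], $T$ is a separate set of *labels*, and each node $v$ also pays a given assignment cost $c(v,f(v))$. This more general problem can be approximated within $O(\log k)$ [13, 10]. Both problems have a linear programming relaxation, proposed by Charikar (see [11]) and by Chekuri et al. [5], in which every node receives a distribution on $T$. It is known as the *earthmover relaxation*.

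Chuzhoy and Naor [7] ruled out an $O((\log k)^{1/2-\delta})$-approximation for METRIC LABELING, assuming that NP has no quasi-polynomial-time algorithms. Under the same assumption, Karloff et al. [11] ruled out an $O((\log N)^{1/4-\delta})$-approximation for 0-EXTENSION, where $N=|V(G)|$. Their proof is built on top of [7]. It has two kinds of nonterminals, two kinds of terminals, and two truncated shortest-path metrics. The soundness analysis splits into cases, repairs the given solution into a labeling of the Chuzhoy–Naor instance, and then invokes the soundness analysis of [7], which must be adapted to the truncation.

A second route to hardness has opened since then. Manokaran et al. [14] turned earthmover integrality ratios into hardness under the Unique Games Conjecture, a proof of which was recently announced [15]. Building on Schwartz and Tur [16], Chen and Zhu [6] obtained an integrality ratio of $\Omega((\log k)^{1-\delta})$, and hence the same hardness factor for arbitrarily large fixed $k$. This dependence on $k$ is much stronger than ours. The route is far longer, however, and as stated it gives no factor that grows with $N$. To our knowledge, $1/4$ has remained the best exponent in terms of $N$.

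Our main result, in Section 5, is a direct reduction from gap 3SAT that gives exponent $1/3$. That section can be read on its own. From [7] we take the idea of letting every pair of provers play an independent clause–variable game, and of analyzing one game with the others frozen. From [11] we take the idea of tying nonterminals to terminals and adding a distance between questions to the metric.

The simplification comes from making the terminal metric an explicit Hamming distance. The cost of an arbitrary solution then directly bounds the number of games on which it cheats, so soundness is a single double count. There are no shortest paths to analyze, no repair step, and no appeal to the hardness of METRIC LABELING. The better exponent comes from playing several rounds: we get a gap of $\Omega(m)$ from $O(m^3)$ games, where [11] uses $\Theta(m^4)$.

In Sections 3 and 4 we reprove the two integrality ratios of [11] by a parity argument, in place of their tournaments and expanders or their Fourier analysis. Random signs on a graph of large girth are a standard source of integrality gaps. Our label graph is the randomized extension of [16] with two-point clouds. Using girth to control a solution also appears in [16], and spreading a fractional solution over a cloud appears in [6]. In Section 6 we reprove the algorithmic result of [11]. We keep their rounding scheme, but replace a truncation lemma of Archer et al. [1] by an explicit formula.

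## 2. PRELIMINARIES

For distributions $\mu,\nu$ on $T$, let $\mathrm{emd}(\mu,\nu)$ be the minimum of $\mathrm{E}[d(I,J)]$ over all random pairs $(I,J)$ with marginals $\mu$ and $\nu$. We identify $i\in T$ with the point mass at $i$, so that emd is a metric extending $d$.

The earthmover relaxation of 0-EXTENSION chooses a distribution $x^v$ on $T$ for each node $v$, with $x^t=t$ for each terminal $t$, so as to minimize
$$\sum_{\{u,v\}\in E(G)}w(u,v)\,\mathrm{emd}(x^u,x^v).$$
For METRIC LABELING, one drops the condition on terminals and adds $\sum_{v,i}c(v,i)x^v_i$ to the objective. The *integrality ratio* of an instance is its optimum divided by the optimum of the relaxation.

## 3. INTEGRALITY RATIO FOR METRIC LABELING

Fix an integer $L\ge2$. By a theorem of Erdős and Sachs [8], there is a connected 4-regular graph $H$ of girth greater than $L^2$ on $n\le 2^{O(L^2)}$ nodes. Given $\sigma:E(H)\to\mathbb Z_2$, say that $s:V(H)\to\mathbb Z_2$ *violates* the edge $uv$ if $s(u)+s(v)+\sigma(uv)=1$.

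**LEMMA 1.** *There is a $\sigma$ for which every $s$ violates at least $n/10$ edges.*

PROOF. Choose $\sigma$ uniformly at random. A fixed $s$ violates each of the $2n$ edges independently with probability $1/2$. By Hoeffding's inequality, it violates fewer than $n/10$ with probability at most $e^{-0.81n}<2^{-n}$. Take a union bound over $s$. □

Fix such a $\sigma$. The *parity* of a walk in $H$ is the sum of $\sigma$ over its steps. A closed walk of parity 1 has more than $L^2$ steps. Indeed, the edges that it uses an odd number of times form a nonempty graph with even degrees, and such a graph contains a cycle.

Let $T=V(H)\times\mathbb Z_2$, so that $k=2n$ and $L^2=\Omega(\log k)$. For each $uv\in E(H)$ and $b\in\mathbb Z_2$, join $(u,b)$ to $(v,b+\sigma(uv))$ by an edge of length 1. For each $v$, join $(v,0)$ to $(v,1)$ by an edge of length $\rho$. Let $d_\rho$ be the resulting shortest-path metric. A path shorter than $\rho$ uses only edges of the first kind. Therefore:

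$(*)$ If $d_\rho((u,a),(v,b))=r<\rho$, then $H$ has an $r$-step walk of parity $a+b$ from $u$ to $v$.

The METRIC LABELING instance has input graph $H$ with unit weights, label set $T$, and metric $d_{L^2}$. Assigning $(v,0)$ or $(v,1)$ to $v$ is free, and any other label costs $\infty$.

**THEOREM 2.** *This instance has integrality ratio at least $L^2/20=\Omega(\log k)$.*

PROOF. Let $x^v$ be uniform on $\{(v,0),(v,1)\}$. Then $\mathrm{emd}(x^u,x^v)\le1$ for each edge $uv$, so $x$ costs at most $2n$.

An integral solution of finite cost has the form $v\mapsto(v,s(v))$. The endpoints of a violated edge $uv$ get labels at distance at least $L^2$. Otherwise the walk from $(*)$, followed by the edge $vu$, would be a closed walk of parity 1 with at most $L^2$ steps. By Lemma 1, the cost is at least $nL^2/10$. □

## 4. INTEGRALITY RATIO FOR 0-EXTENSION

Keep $H$, $\sigma$ and $T$, and give $T$ the metric $d=d_L$. The nonterminals are the nodes of $H$, and each edge of $H$ has weight $L$. Each nonterminal $v$ is also joined to the terminal $(v,0)$ by an edge of weight 1.

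**THEOREM 3.** *This instance has integrality ratio at least $L/100=\Omega(\sqrt{\log k})$.*

PROOF. The fractional solution of Theorem 2 now costs at most $2nL+nL/2=5nL/2$.

Let $f$ be an integral solution. Write $f(v)=(g(v),h(v))$ and $r_v=d(f(v),(v,0))$. Projecting a shortest path to $H$ gives a walk $P_v$ from $v$ to $g(v)$ with at most $r_v$ steps. Let $s(v)$ be $h(v)$ plus the parity of $P_v$. We claim that each edge $uv$ violated by $s$ satisfies
$$r_u+r_v+L\cdot d(f(u),f(v))\ge L^2. \tag{1}$$

This is clear if $d(f(u),f(v))\ge L$. Otherwise $(*)$ gives a walk $Q$ from $g(u)$ to $g(v)$ with parity $h(u)+h(v)$ and with $d(f(u),f(v))$ steps. Follow $P_u$, then $Q$, then $P_v$ backwards, then the edge $vu$. This closed walk has parity $s(u)+s(v)+\sigma(uv)=1$, so it has at least $L^2+1$ steps. This proves (1).

Sum (1) over the violated edges. Each $r_v$ occurs at most four times, so the left side is at most four times the cost of $f$. By Lemma 1, that cost is at least $nL^2/40$. □

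## 5. HARDNESS OF 0-EXTENSION

We use the PCP theorem in its basic form.

**THEOREM 4.** *(Arora and Safra [3]; Arora et al. [2].) There is a constant $\epsilon>0$ for which the following is NP-hard. Given a CNF formula $\phi$ with three distinct variables in each clause, distinguish a Yes instance, in which $\phi$ is satisfiable, from a No instance, in which every assignment falsifies at least a $3\epsilon$ fraction of the clauses.*

Let $\phi$ have $n$ clauses. Let $R$ be the set of $3n$ *question pairs* $(C,z)$, where $C$ is a clause and $z$ is a variable of $C$. An *answer pair* $(\alpha,\beta)\in\{0,1\}^3\times\{0,1\}$ is *accepted* for $(C,z)$ if $\alpha$ satisfies $C$ and gives $z$ the value $\beta$. Each question pair has seven accepted answer pairs.

In a Yes instance, a satisfying assignment gives functions $A,B$ such that $(A(C),B(z))$ is accepted for every $(C,z)\in R$. In a No instance, any functions $A,B$ are rejected on at least an $\epsilon$ fraction of $R$. This is because every clause falsified by $B$ is rejected together with at least one of its three variables.

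Fix $m\ge2$. There are $m$ provers and $m$ rounds, and in each round every two provers play one game. Formally, the set of *games* is
$$\Gamma=\{(\ell,i,j):1\le\ell\le m,\ 1\le i<j\le m\}.$$
Game $(\ell,i,j)$ takes place in round $\ell$. In it, prover $i$ is asked a clause and prover $j$ a variable.

**Nonterminals:** A nonterminal $q\in V'=R^\Gamma$ specifies a question pair for every game. Its *block* $q_{\ell i}$ is the list of the $m-1$ questions put to prover $i$ in round $\ell$.

**Terminals:** A terminal is a pair $(q,a)$, where $q\in V'$ and $a$ specifies, for every game, an answer pair that is accepted for that game's questions in $q$. We write $a_i$ for the list of all answers of prover $i$, over all rounds.

**Metric on terminals:** Questions are compared block by block, and answers prover by prover:
$$d((q,a),(q',a'))=|\{(\ell,i):q_{\ell i}\ne q'_{\ell i}\}|+|\{i:a_i\ne a'_i\}|.$$
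This is the Hamming distance between words of length $m^2+m$.

**Input graph:** For each $q\in V'$, fix any terminal $t_q$ of the form $(q,\cdot)$, and join $q$ to $t_q$ by an edge of weight $m$. For each $\ell$ and $i$, let $q^{\ell i}$ be the lexicographically first nonterminal that agrees with $q$ outside block $(\ell,i)$. Join $q$ to $q^{\ell i}$ by an edge of weight 1, discarding loops. Note that $q^{\ell i}$ is determined by the blocks of $q$ other than $q_{\ell i}$.

The cost of a solution $f$ is thus $\sum_{q\in V'}\mathrm{cost}(q)$, where
$$\mathrm{cost}(q)=m\cdot d(f(q),t_q)+\sum_{\ell,i}d(f(q),f(q^{\ell i})). \tag{2}$$

### 5.1 Yes Instance

Let $f(q)=(q,a)$, where $a$ answers every clause $C$ by $A(C)$ and every variable $z$ by $B(z)$. The terminals $f(q)$ and $t_q$ have the same questions, so their distance is at most $m$. The terminals $f(q)$ and $f(q^{\ell i})$ can differ only in block $(\ell,i)$ and in the answers of prover $i$, so their distance is at most 2. By (2), the total cost is at most $3m^2|V'|$.

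### 5.2 No Instance

Let $f$ be any solution. Write $f(q)=(g(q),h(q))$, so that $g(q)$ holds the questions and $h(q)$ the answers. Call the game $(\ell,i,j)$ *good at* $q$ if

(a) $g(q)_{\ell i}=q_{\ell i}$ and $g(q)_{\ell j}=q_{\ell j}$, and

(b) $h(q)_i=h(q^{\ell j})_i$ and $h(q)_j=h(q^{\ell i})_j$.

Otherwise call it *bad at* $q$. We count bad games in two ways.

*At each $q$, at most $\mathrm{cost}(q)$ games are bad.* At most $d(f(q),t_q)$ blocks differ between $g(q)$ and $q$, and each block takes part in $m-1$ games. So the first term of (2) bounds the number of games that fail (a). For each $(\ell,i)$, at most $d(f(q),f(q^{\ell i}))$ provers $j$ have $h(q)_j\ne h(q^{\ell i})_j$. So the second term of (2) bounds the number of games that fail (b).

*Each game is bad at no fewer than $\epsilon|V'|$ nonterminals.* Fix a game $(\ell,i,j)$, and fix the question pairs of all the other games. Then $q$ is determined by the remaining pair $(C,z)$, which ranges over $R$.

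The question $z$ lies in block $(\ell,j)$, so $q^{\ell j}$ depends only on $C$. Let $A(C)$ be the answer of prover $i$ in this game according to $h(q^{\ell j})$. Likewise, $C$ lies in block $(\ell,i)$, so $q^{\ell i}$ depends only on $z$. Let $B(z)$ be the answer of prover $j$ in this game according to $h(q^{\ell i})$.

Suppose that the game is good at $q$. In this game, $f(q)$ then has questions $(C,z)$ by (a), and answers $(A(C),B(z))$ by (b). These answers are accepted, because $f(q)$ is a terminal. Since $\phi$ is a No instance, the game must be bad for at least an $\epsilon$ fraction of the pairs $(C,z)$. This holds however the other questions were fixed, which proves the claim.

Together, the two counts show that $f$ costs at least
$$\epsilon\,|\Gamma|\,|V'|=\tfrac{\epsilon}{2}\,m^2(m-1)\,|V'|.$$
This is $\epsilon(m-1)/6$ times the bound for a Yes instance.

**THEOREM 5.** *Let $\delta>0$ be a constant. If 0-EXTENSION on $N$-node graphs has a polynomial-time $O((\log N)^{1/3-\delta})$-approximation algorithm, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$.*

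PROOF. We may assume $\delta<1/3$. The instance has $N=(3n)^{|\Gamma|}+(21n)^{|\Gamma|}$ nodes and can be built in time $\mathrm{poly}(N)$. Take $m=\lceil(\log n)^{1/\delta}\rceil$. Then $N=n^{\mathrm{poly}(\log n)}$ and $\log N=O(m^3\log n)=O(m^{3+\delta})$. Hence
$$(\log N)^{1/3-\delta}=O(m^{1-2\delta})=o(m).$$
For large $n$ the approximation factor is below $\epsilon(m-1)/6$, so the algorithm separates Yes instances from No instances in time $n^{\mathrm{poly}(\log n)}$. □

## 6. AN $O(\sqrt{\mathrm{diam}(d)})$-APPROXIMATION ALGORITHM FOR 0-EXTENSION

Scale $d$ so that its smallest nonzero value is 1. Its largest value is then $\mathrm{diam}(d)$, and we put $\lambda=\sqrt{\mathrm{diam}(d)}$. Given a solution $x$ of the earthmover relaxation, define
$$s_v(i)=\max\{0,\,1-\mathrm{emd}(x^v,i)/\lambda\},\qquad y^v_i=s_v(i)\,x^v_i,\qquad p_v=\sum_{i\in T}y^v_i.$$

Draw $\theta$ uniformly from $(0,1)$, and call $v$ *active* if $p_v\ge\theta$. Send all inactive nodes to one fixed terminal. Round the active nodes as Kleinberg and Tardos [13] do: draw a common sequence of independent uniform pairs $(i,\xi)\in T\times(0,1)$, and send $v$ to the $i$ of the first pair with $\xi<y^v_i$.

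Every terminal is active and is sent to itself. A node is active with probability $p_v$, and then waits for $k/p_v$ pairs on average, so the expected running time is polynomial.

**THEOREM 6.** *In expectation, this rounding multiplies the cost of $x$ by at most $9\sqrt{\mathrm{diam}(d)}$.*

PROOF. Fix an edge $\{u,v\}$. Let $e=\mathrm{emd}(x^u,x^v)$, attained by the random pair $(I,J)$. The triangle inequality for emd gives $|s_u(i)-s_v(j)|\le(e+d(i,j))/\lambda$. Also $\|x^u-x^v\|_1\le2\Pr[I\ne J]\le2e$. Therefore
$$|p_u-p_v|=|\mathrm{E}[s_u(I)-s_v(J)]|\le2e/\lambda$$
and
$$\|y^u-y^v\|_1\le\|x^u-x^v\|_1+e/\lambda\le3e.$$

If neither endpoint is active, the edge gets length 0. Exactly one is active with probability at most $2e/\lambda$, and the length is then at most $\lambda^2$. This contributes at most $2\lambda e$ to the expected length.

Both are active with probability $\min\{p_u,p_v\}$. They are then separated only if the first pair that suits either of them fails to suit both. This has conditional probability $\|y^u-y^v\|_1/\sum_i\max\{y^u_i,y^v_i\}$, and the denominator is at least $p_u$. So the probability that they are both active and separated is at most $\min\{1,3e\}$. Their terminals $i,j$ satisfy $s_u(i),s_v(j)>0$, whence $d(i,j)\le2\lambda+e$. This contributes at most $6\lambda e+e$.

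The expected length of the edge is thus at most $9\lambda e$. Multiply by the weight and sum over the edges. □
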